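# Controlling distribution shift in hybrid simulation by tracking the data with the resolved model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hybrid simulations $\dot u=f(u)+By$ in which the resolved part $(f,B)$ is known and the unresolved variable $y$ is learned from exact, bounded trajectories. We drive the resolved model with confined noise, steer it along the data, and fit a stochastic closure to the resulting paths by least squares. If the steering keeps the paths within $\delta$ of the data, the simulated and true laws at each time up to $T$ differ by at most $\delta+\frac12\sqrt{T\mathcal E}$. Here $\mathcal E$ is the noise-normalized excess risk on the steered paths. No hyperbolicity, mixing or manifold structure is assumed. We prove that such steering exists for every linear resolved part, and for generic nonlinear ones even when $y$ is a scalar. For stationary data in the generic case, $N$ independent training pairs give a horizon that is a positive power of $N$. We also prove that every bounded smooth Navier–Stokes flow on the two-dimensional torus can be steered through the pressure alone, in a sufficiently fine Fourier–Galerkin scheme. The same error bound follows for a learned pressure solver, with constants independent of the mesh and polynomial in a Reynolds number based on the $H^5$ norm.

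**Key words.** hybrid simulation, distribution shift, stochastic closure, feedback stabilization, Navier–Stokes equations

**MSC codes.** 68T99, 65M15, 37M05, 93D15, 76D55

## 1. Introduction

Many simulation codes couple an inexpensive, well-understood evolution step to a term that is costly or unknown. In the projection method for incompressible flow, the costly term is the pressure, and it has been replaced by a neural network [22]. Such machine learning-augmented hybrid simulations (MLHS) often fail even when the surrogate has a small test error. The surrogate moves the state to regions without training data, and its errors there move the state further.

Zhao and Li [24] formalized this distribution shift as exponential growth of the distance between the true and simulated laws. They asked whether the known, resolved part of the model can be used during training to counter it. Their tangent-space penalty improves the constant in front of the exponential for linear dynamics. The exponential remains, and their nonlinear evidence, including the Navier–Stokes example, is numerical. They left open the treatment of turbulent flow and of different discretizations for training and simulation.

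Later work shows why the question is hard. Simchowitz, Pfrommer and Jadbabaie [20] proved that exponential compounding can be unavoidable when the driven dynamics is unknown. For chaotic systems, Park, Yang and Chandramoorthy [19] derived statistical accuracy from accurate Jacobians and from shadowing by typical orbits. Shadowing of this kind is not known for general fluid flows. Brolly [7] has argued that closures of chaotic systems should be stochastic and should be trained on whole trajectories. This leads to the question studied here: *can a single offline regression, helped by the resolved model, keep a chaotic hybrid simulation statistically accurate far beyond the Lyapunov time?*

In this paper we show that it can, when the closure enters through a constant matrix $B$ and may contain a small noise. The main difficulty is that the closure usually acts in only some directions. A learned pressure, for instance, supplies only gradient forces. One cannot then perturb the data freely and teach the surrogate to undo the perturbation. We instead generate perturbed paths that the resolved model can actually follow. The results are as follows.

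1. If the resolved model can track the data within $\delta$ under bounded disturbances, then the error in law is at most $\delta+\frac12\sqrt{T\mathcal E}$, where $\mathcal E$ is the normalized excess risk on the perturbed paths. The simulation stays within $\delta$ of the data set with probability at least $e^{-T\mathcal E/2}$, and this exponent is sharp (Theorem 3.3 and Proposition 3.7).
2. Every bounded smooth solution of the periodic two-dimensional Navier–Stokes equations can be tracked through the pressure alone, on a sufficiently fine Fourier grid (Theorem 4.1). The flow needs no stability or nondegeneracy property. The data may come from the exact equations while the simulation uses a truncation.
3. Tracking is possible for every linear resolved part (Proposition 3.2). For any $B\ne0$ and any smooth true closure, it is also possible for generic $f$. In that case, for stationary data, $N$ independent training pairs give a horizon of order $N^\alpha$ for some $\alpha>0$ (Theorems 3.6 and 4.4).

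Several ingredients are known. Replacing a drift by its conditional mean is the Markovian projection of Gyöngy [11], and it also underlies ideal large eddy simulation [14]. Turning a regression error into an entropy bound is standard for diffusion models [2, 8]. Mei, Al-Jarrah, Taghvaei and Chen [18] used the projection to steer distributions through linear control systems, and noted that the required paths are hard to sample for nonlinear ones. Training on noisy, feedback-controlled rollouts is the idea of guided policy search [17] and of DART [15].

The closest guarantee is due to Block, Jadbabaie, Pfrommer, Simchowitz and Tedrake [6]. They obtain bounds polynomial in the horizon for a generative policy that outputs pieces of feedback laws, assuming that stabilizing feedback is available. Our closure is a memoryless regression function plus noise, and for stationary data one closure serves all horizons. Above all, we prove that the feedback exists. Earlier stabilization results for Navier–Stokes trajectories, such as [3, 4], use forces that act directly on the divergence-free velocity. A gradient force has no such action, and Theorem 4.1 requires a new inequality.

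Section 2 sets up the problem and describes two obstructions. Section 3 gives the algorithm and its analysis. Section 4 proves the tracking theorems for nonlinear resolved parts.

## 2. Mathematical formulation of MLHS and of distribution shift

### 2.1. The resolved part and the closure

We study

$$\dot u=f(u)+By,\qquad u\in\mathbb R^m,\quad y\in\mathbb R^n. \tag{2.1}$$

The smooth field $f$ and the constant matrix $B$ are known, and $|\cdot|$ is a Euclidean norm. The data are samples of a random Lipschitz path $u$ with values in a compact set $\mathcal M$. We write $\rho_t$ for the law of $u(t)$ and $\mathcal M_\delta$ for the closed $\delta$-neighborhood of $\mathcal M$. Typically $y=\phi(u)$ for a true closure $\phi$, but we assume this only where stated.

A *learned closure* is a continuous function $\hat\phi(x,t)$ that is locally Lipschitz in $x$, locally uniformly in $t$. Given an invertible $n\times n$ matrix $\sigma$ and a standard Brownian motion $W$, the simulation is

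$$d\hat u=f(\hat u)\,dt+B\big(\hat\phi(\hat u,t)\,dt+\sigma\,dW\big). \tag{2.2}$$

The noise is part of the unresolved variable, so the resolved model is unchanged. We write $\hat\rho_t$ for the law of $\hat u_t$. A solution that blows up is sent to a cemetery state at distance $1$ from all other states.

### 2.2. Examples of resolved parts

We keep in mind continuous-time versions of the three examples of [24]. In a reaction–diffusion equation with a learned reaction term, $f$ is linear. In a coarse solver with a learned additive correction, $B$ is the identity.

The third example is the learned pressure solver. On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, consider mean-zero solutions of

$$\partial_tU+U\cdot\nabla U-\nu\Delta U+\nabla P=g,\qquad \operatorname{div}U=0, \tag{2.3}$$

with a smooth, steady, mean-zero force $g$. Let $\Pi_M$ be the projection on the Fourier modes $0<|k|\le M$. The state space $H_M$ consists of all real vector fields with these modes, whether divergence-free or not. Its norm is $|v|=\|\nabla v\|$, where $\|\cdot\|$ is the $L^2$ norm. The unresolved variable is a pressure $p$ with the same modes, and

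$$f(v)=\nu\Delta v-\Pi_M(v\cdot\nabla v)+\Pi_Mg,\qquad Bp=-\nabla p. \tag{2.4}$$

The exact Poisson solver gives $\dot v=\mathsf Pf(v)$, where $\mathsf P$ is the Leray projection.

### 2.3. Distribution shift and two obstructions

We measure distribution shift by the truncated Wasserstein distance

$$d(\rho,\rho')=\inf\,\mathbb E\min\{|X-X'|,1\},\qquad X\sim\rho,\quad X'\sim\rho'.$$

A bound of the form $\varepsilon e^{\Lambda t}$ is informative only for times of order $\log(1/\varepsilon)$. Two obstructions limit the ways in which one can do better.

First, a loss evaluated on the data cannot exclude blow-up. The pressure formula $-\Delta p=\partial_i\partial_j(v_iv_j)$ is exact on every divergence-free field. With this formula, the divergence $\theta$ of a general field obeys $\partial_t\theta=\nu\Delta\theta+\operatorname{div}(\theta v)$. For gradient fields $v=\nabla\Delta^{-1}\theta$ in the plane, this is the Keller–Segel equation. Its nonnegative solutions with finite second moment blow up when $\int\theta>8\pi\nu$ [5]. Training must therefore constrain the closure away from the data.

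Second, without noise, no choice of training distribution makes the mean-square error sufficient.

**Proposition 2.1.** *Let $f=0$, $B=I$ and $\sigma=0$. Fix an initial law $\rho_0$, a probability measure $\gamma$ on $\mathbb R^m\times[0,1]$, and a smooth, bounded, Lipschitz target $\psi(x,t)$. For all $\varepsilon,R>0$ there is a smooth $\hat\phi$ with $\|\hat\phi-\psi\|_{L^2(\gamma)}\le\varepsilon$ and $\mathbb P(|\hat u_1|>R)\ge1-\varepsilon$.*

The proof is in Appendix A. A related contrast between deterministic and stochastic samplers is discussed in [2].

## 3. Theoretical analysis and algorithm

### 3.1. Linear resolved parts and motivation of tracking

Suppose that $f(u)=Au$. The closure cannot correct an error outside the reachable subspace of $(A,B)$. It cannot create such an error either. Every disturbance that enters through the closure can therefore be damped through the closure. This is the property we need in general.

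**Definition 3.1.** A uniformly bounded family $\mathcal R$ of Lipschitz paths $u:[0,\infty)\to\mathbb R^m$ is *$(r,\delta)$-trackable* if there is a Borel rule with the following properties. To each $u\in\mathcal R$, and each continuous $z$ with $z(0)=0$ and $\sup_t|Bz(t)|\le r$, it assigns a control $\bar y$. The controls are uniformly bounded and non-anticipating in $z$. The solution of

$$\tilde u(t)=u(0)+\int_0^t\big(f(\tilde u)+B\bar y\big)\,ds+Bz(t) \tag{3.1}$$

satisfies $|\tilde u(t)-u(t)|\le\delta$ for all $t\ge0$.

The rule may use the whole path $u$, since it is applied only to training data.

**Proposition 3.2.** *Consider a family of solutions of (2.1) with $u$ and $y$ uniformly bounded.*

*(a) If $f$ is linear, there is $\Gamma=\Gamma(f,B)$ such that the family is $(r,\Gamma r)$-trackable for every $r$.*

*(b) If $B$ is onto, the family is $(r,r)$-trackable for every $f$ and $r$.*

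*Proof.* For (a), let $V$ be the sum of the ranges of $B,AB,\dots,A^{m-1}B$. The pair $(A|_V,B)$ is controllable, so some $K$ makes $A+BK$ exponentially stable on $V$. Put $e=\tilde u-u-Bz$ and $\bar y=y+Ke$. Then $e(0)=0$ and $\dot e=(A+BK)e+ABz$. Hence $e$ stays in $V$ and $|e|\le Cr$.

For (b), solve $B\bar y=\dot u-f(u+Bz)$ with a fixed right inverse of $B$. Then $\tilde u=u+Bz$. ∎

### 3.2. Algorithm in the general form

The disturbance $z$ should be bounded and should look like Brownian motion over short times. We use Knight's taboo process [12]. Let $\xi$ have independent coordinates solving

$$d\xi^i=-\tan\xi^i\,dt+dW^i,\qquad \xi^i_0=0. \tag{3.2}$$

The generator maps $-\log\cos x$ to $\frac12(1-\tan^2x)\le\frac12$, so $\xi^i$ never reaches $\pm\pi/2$. Its invariant density is $\frac2\pi\cos^2x$. Coupling with a stationary copy when the absolute values first meet shows that $|\xi^i_t|$ is stochastically dominated by its stationary version. It follows that, for all $t$ and all $h\le1$,

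$$\mathbb E\tan^2\xi^i_t\le1,\qquad \mathbb P(|\tan\xi^i_t|>s)\le Cs^{-3},\qquad \mathbb E|\xi^i_{t+h}-\xi^i_t|\le2\sqrt h. \tag{3.3}$$

> **Algorithm 1: MLHS trained on tracked paths.**
>
> **Input:** data paths from an $(r,\delta)$-trackable family, and the resolved part $(f,B)$.
>
> 1. Choose an invertible $\sigma$ with $|B\sigma x|\le r$ for all $x\in[-\pi/2,\pi/2]^n$.
> 2. For each data path, draw an independent $\xi$. Compute $\bar y$ and $\tilde u$ from (3.1) with $z=\sigma\xi$.
> 3. Give the state $\tilde u_t$ the label $\tilde y_t=\bar y_t-\sigma\tan\xi_t$, where $\tan$ acts on each coordinate.
> 4. Fit $\hat\phi$ by least squares with the loss $|\sigma^{-1}(\hat\phi(\tilde u_t,t)-\tilde y_t)|^2$.
>
> **Output:** the simulation (2.2).

The algorithm needs no new data, and it does not differentiate through a rollout. By construction,

$$d\tilde u=\big(f(\tilde u)+B\tilde y\big)dt+B\sigma\,dW,\qquad |\tilde u-u|\le\delta,\qquad \sup_t\mathbb E|\tilde y_t|^2<\infty. \tag{3.4}$$

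We analyze it in two settings.

**Finite horizon.** Fix $T$ and let $\psi(x,t)=\mathbb E[\tilde y_t\mid\tilde u_t=x]$. The simulation starts from $\rho_0$, and

$$\mathcal E=\frac1T\int_0^T\mathbb E\big|\sigma^{-1}(\hat\phi-\psi)(\tilde u_t,t)\big|^2dt.$$

**Stationary data.** Suppose that $\rho_t=\mu$ for all $t$. Take $\tau$ uniform on $[0,S]$. The training law $\gamma$ is any weak limit point of the laws of $(\tilde u_\tau,\tilde y_\tau)$ as $S\to\infty$; limit points exist by (3.4). Its first marginal $\tilde\mu$ can be coupled to $\mu$ within distance $\delta$. The closure is independent of time, and the simulation starts from $\tilde\mu$. With $\psi(x)=\mathbb E_\gamma[y\mid x]$, we set

$$\mathcal E=\int\big|\sigma^{-1}(\hat\phi-\psi)\big|^2d\tilde\mu.$$

In both settings, $\mathcal E$ is the population loss of step 4 minus its smallest possible value. Its infimum over smooth closures is zero.

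### 3.3. Interpretation and analysis of the algorithm

**Theorem 3.3.** *Suppose that the data paths lie in an $(r,\delta)$-trackable family. In either setting, every learned closure satisfies*

$$\sup_{t\le T}d(\rho_t,\hat\rho_t)\le\delta+\tfrac12\sqrt{T\mathcal E}, \tag{3.5}$$

$$\mathbb P\big(\hat u_t\in\mathcal M_\delta\text{ for all }t\le T\big)\ge e^{-T\mathcal E/2}. \tag{3.6}$$

*For stationary data, these bounds hold for all $T$ with the same closure and the same $\mathcal E$.*

The instability of the true system affects how small $r$ must be to reach a given $\delta$. It does not affect the dependence on $T$. Neither the Lipschitz constant of $\hat\phi$ nor its values outside $\mathcal M_\delta$ enter the bounds. In the stationary setting, (3.6) gives an expected exit time of at least $2/\mathcal E$.

The proof uses the superposition principle [23, Theorem 2.5]. It states that a weakly continuous curve of probability measures that solves a Fokker–Planck equation on $[0,T]$ is the curve of marginals of a solution of the corresponding martingale problem. The only hypothesis is that the Borel drift and diffusion coefficients are integrable against the curve. We also use the following known entropy bound; see [16].

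**Lemma 3.4.** *Let $W$ be an $(\mathcal F_t)$-Brownian motion, let $V$ be $\mathcal F_0$-measurable, and let $v$ be progressively measurable. Put $W'_t=W_t+\int_0^tv\,ds$. Then, on $[0,T]$,*

$$\mathrm{KL}\big(\mathrm{Law}(V,W')\,\|\,\mathrm{Law}(V,W)\big)\le\tfrac12\,\mathbb E\int_0^T|v|^2dt.$$

*Proof.* Suppose first that $\int_0^T|v|^2$ is bounded. Let $\mathbb Q$ have density $\exp(-\int v\,dW-\frac12\int|v|^2)$. By Girsanov's theorem, the $\mathbb Q$-law of $(V,W')$ is the $\mathbb P$-law of $(V,W)$. The left side is thus at most $\mathrm{KL}(\mathbb P\|\mathbb Q)$, which equals the right side. In general, stop $v$ when $\int|v|^2$ reaches $k$, let $k\to\infty$, and use lower semicontinuity of relative entropy. ∎

*Proof of Theorem 3.3.* For $\chi\in C_c^\infty(\mathbb R^m)$ put

$$\mathcal L_y\chi=(f+By)\cdot\nabla\chi+\tfrac12\operatorname{tr}\big(B\sigma\sigma^TB^TD^2\chi\big).$$

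Itô's formula and (3.4) give

$$\mathbb E\chi(\tilde u_t)-\mathbb E\chi(\tilde u_0)=\int_0^t\mathbb E\,\mathcal L_{\tilde y_s}\chi(\tilde u_s)\,ds. \tag{3.7}$$

Since $\mathcal L_y$ is affine in $y$, we may replace $\tilde y_s$ by its conditional mean. In the finite-horizon setting, the laws $\tilde\rho_t$ of $\tilde u_t$ therefore solve the Fokker–Planck equation with drift $f+B\psi$.

For stationary data, divide (3.7) by $t=S$ and pass to the limit that defines $\gamma$. The integrand is continuous and grows linearly in $y$, so the second-moment bound justifies this step. We obtain $\int\mathcal L_{\psi(x)}\chi(x)\,d\tilde\mu=0$. In this setting we take the constant solution $\tilde\rho_t=\tilde\mu$.

In both cases $\tilde\rho_t$ is supported in $\mathcal M_\delta$ and $d(\rho_t,\tilde\rho_t)\le\delta$. Also $\psi$ is square integrable. The superposition principle gives a weak solution of

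$$dX=(f+B\psi)(X,t)\,dt+B\sigma\,dW,\qquad X_t\sim\tilde\rho_t.$$

The noise in (2.2) is additive, so that equation can be solved path by path. Write $\Theta(x_0,W)$ for its unique maximal solution. Set $v_t=\sigma^{-1}(\psi-\hat\phi)(X_t,t)$ and $W'=W+\int v$. Then $X=\Theta(X_0,W')$, while $\Theta(X_0,W)$ has the law of $\hat u$. Lemma 3.4 and the data-processing inequality give

$$\mathrm{KL}\big(\mathrm{Law}(X|_{[0,T]})\,\|\,\mathrm{Law}(\hat u|_{[0,T]})\big)\le T\mathcal E/2. \tag{3.8}$$

By Pinsker's inequality, the two path laws are within $\frac12\sqrt{T\mathcal E}$ in total variation. This proves (3.5).

By continuity, $X$ stays in $\mathcal M_\delta$ almost surely. Apply data processing in (3.8) to the indicator of this event. The left side becomes $-\log\mathbb P(\hat u\text{ stays in }\mathcal M_\delta)$, which proves (3.6). ∎

Correct one-time laws do not by themselves make a good simulator. The next statement shows that the simulation also follows the true dynamics on short windows, however late they occur in the run.

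**Proposition 3.5.** *In Theorem 3.3, suppose also that $|B(\bar y-\phi(u))|\le\delta'$ for a function $\phi$ that is Lipschitz on $\mathcal M_\delta$. Let $\Phi_s$ be the flow of a globally Lipschitz field equal to $f+B\phi$ on $\mathcal M_\delta$. For $t+\tau\le T$,*

$$\mathbb E\min\Big\{1,\sup_{s\le\tau}|\hat u_{t+s}-\Phi_s(\hat u_t)|\Big\}\le C_\tau(r+\delta+\delta')+\tfrac12\sqrt{T\mathcal E},$$

*where $C_\tau$ depends only on $\tau$ and the Lipschitz constants of the field and of $B\phi$.*

*Proof.* Averaging $|B\sigma x|^2\le r^2$ over the corners of the cube shows that $B\sigma$ has Hilbert–Schmidt norm at most $r$. The coordinates of $\tan\xi_t$ are independent and centered, so $\mathbb E|B\sigma\tan\xi_t|\le r$. Hence $\mathbb E|B(\tilde y_t-\phi(\tilde u_t))|\le\delta'+C\delta+r$. This bound passes to $\gamma$. By Jensen's inequality it also bounds $\mathbb E|B(\psi-\phi)(X_t)|$.

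Doob's inequality gives $\mathbb E\sup_{s\le\tau}|B\sigma(W_{t+s}-W_t)|\le2r\sqrt\tau$. Gronwall's inequality now proves the estimate for $X$ without the last term. The total variation bound from (3.8) transfers it to $\hat u$. ∎

All the rules constructed in this paper have $\delta'=O(r)$ when the data follow $y=\phi(u)$.

It remains to check that the exponential difficulty has not moved into the regression. Recall that Hörmander's condition holds at a point if the noise fields, together with their iterated Lie brackets with each other and with the drift, span $\mathbb R^m$ there.

**Theorem 3.6.** *In the stationary setting of Theorem 3.3, assume the following.*

*(i) For some smooth $\phi_0(x)$, equation (2.2) with closure $\phi_0$ satisfies Hörmander's condition on $\mathcal M_\delta$.*

*(ii) For $h\le1$, we have $\limsup_{S\to\infty}\frac1S\int_0^S\mathbb E|\bar y_{t+h}-\bar y_t|\,dt\le Ch^{1/4}$.*

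*Then there are $C,\alpha>0$ and a Lipschitz closure, computed from $N$ independent samples of $\gamma$, such that $\mathbb E\,\mathcal E\le CN^{-\alpha}$. Consequently, for all $T$ and $N$,*

$$\mathbb E\sup_{t\le T}d(\mu,\hat\rho_t)\le\delta+C\sqrt{T/N^{\alpha}}.$$

No regularity of $\mu$ is required. The constants depend on the system, including its dimension, and on $\sigma$. The proof compares $\tilde u$ with a smooth diffusion over a short interval, in the spirit of [9].

*Proof.* Let $Q$ be a cube containing $\mathcal M_\delta$ in its interior, and cut off $f+B\phi_0$ outside $Q$. We use the Kusuoka–Stroock estimates [13, Section 3] in the following form. For smooth coefficients with bounded derivatives, and a compact set on which Hörmander's condition holds, there are $C$ and $k$ such that the transition density satisfies

$$\|p_h(x,\cdot)\|_{C^1}\le L:=Ch^{-k}$$

for all $x$ in that set and all $0<h\le1$. We apply this on $\mathcal M_\delta$.

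*Step 1: smoothing.* Let $X'$ be the position of this diffusion at time $h$, started from $\tilde u_t$. Apply Lemma 3.4 on $[t,t+h]$ with $V=(\tilde u_t,\tilde y_t)$ and $v=\sigma^{-1}(\tilde y-\phi_0(\tilde u))$. It shows that the laws of $(\tilde y_t,\tilde u_{t+h})$ and $(\tilde y_t,X')$ are within $C\sqrt h$ in total variation.

For $R\ge1$, let $y^R$ be the projection of $y$ onto the ball of radius $R$. We have $|\tan a-\tan b|\le|a-b|\sec a\sec b$ and $\min\{s,2R\}\le\sqrt{2Rs}$. With (3.3) and the Cauchy–Schwarz inequality, these give

$$\mathbb E|\tilde y^R_{t+h}-\tilde y^R_t|\le\mathbb E|\bar y_{t+h}-\bar y_t|+C\sqrt R\,h^{1/4}.$$

The densities $\mathbb E\,p_h(\tilde u_t,\cdot)$ and $\mathbb E[\tilde y_t^Rp_h(\tilde u_t,\cdot)]$ have $C^1$ norms at most $L$ and $RL$. Average over $t\in[0,S]$ and let $S\to\infty$ along the sequence defining $\gamma$. Use (ii), the Arzelà–Ascoli theorem and lower semicontinuity of total variation.

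Write $j(dx)=\mathbb E_\gamma[y^R;\,x\in dx]$. We conclude that each of $\tilde\mu$ and $j/R$ is within $Ch^{1/4}$, in total variation on $Q$, of a density that is bounded by $L$ and $L$-Lipschitz.

*Step 2: bias.* Divide $Q$ into cells of side $a$. Let $\mathsf A$ spread the mass of a measure uniformly over each cell. It is a contraction in total variation, and it moves an $L$-Lipschitz density by at most $CLa$.

Put $\psi^R=\mathbb E_\gamma[y^R\mid x]$, and let $\psi_a^R$ be the conditional mean of $y^R$ given the cell. Since $\mathsf Aj=\psi^R_a\,\mathsf A\tilde\mu$,

$$\int|\psi^R-\psi_a^R|\,d\tilde\mu\le\|j-\mathsf Aj\|_{TV}+R\|\tilde\mu-\mathsf A\tilde\mu\|_{TV}\le CR(h^{1/4}+La).$$

The squared $L^2(\tilde\mu)$ distance is at most $2R$ times this. The tail bound in (3.3) gives $\int|\psi-\psi^R|^2d\tilde\mu\le C/R$.

*Step 3: estimation.* In each cell, average the truncated labels, using zero if the cell is empty. For a cell of mass $q$, the mean-square error is at most $CR^2/(Nq)$. The total contribution is at most $CR^2a^{-m}/N$.

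Make this function Lipschitz by cutting it off near the faces of the cells, on a set of volume at most $a$. By Step 1, that set has $\tilde\mu$-measure at most $C(h^{1/4}+La)$. Altogether,

$$\mathbb E\,\mathcal E\le C\Big(R^{-1}+R^2\big(h^{1/4}+h^{-k}a+a^{-m}/N\big)\Big).$$

Take $R=h^{-1/12}$ and $a\asymp h^{k+1/4}$, and choose $h$ so that $N\asymp a^{-m}h^{-1/4}$. The right side is then $O(h^{1/12})$, a negative power of $N$. The last assertion follows from (3.5) and Jensen's inequality. ∎

Finally, the exponent in (3.6) cannot be improved. The proof is in Appendix A.

**Proposition 3.7.** *Let $m=n=1$, $f=0$, $B=\sigma=1$, $u\equiv0$, $\bar y\equiv0$ and $r=\delta=\pi/2$. In the stationary setting, every value $\mathcal E\in(0,1]$ is attained by a Lipschitz closure for which the probability in (3.6) is at most $\frac4\pi e^{-T\mathcal E/2}$ for all $T$.*

## 4. Tracking with nonlinear resolved parts

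### 4.1. The Navier–Stokes equations with a learned pressure

Consider the resolved part (2.4) and put $\mathrm{Re}=1/\nu\ge2$. Let $\mathcal R_r$ be the family of Lipschitz paths of divergence-free fields in $H_M$ such that, for almost every $t$,

$$\|\operatorname{curl}u(t)\|_{C^2}\le1,\qquad |\dot u(t)-\mathsf Pf(u(t))|\le r.$$

Thus the paths need only solve the Galerkin equations approximately. In this subsection, $c$ and $C$ denote positive absolute constants.

**Theorem 4.1.** *Let $M\ge C\,\mathrm{Re}^5$ and $0<r\le c\,\mathrm{Re}^{-13}$.*

*(a) The family $\mathcal R_r$ is $(r,\delta)$-trackable with $\delta=C\,\mathrm{Re}^{24}r$.*

*(b) Let $U$ be a random solution of (2.3) with $\sup_t\|U(t)\|_{H^5}\le c$ almost surely, and assume also that $r\ge CM^{-3}$. Apply Algorithm 1 to $u=\Pi_MU$, with $\sigma=cr\Delta^{-2}$ in the real Fourier basis. Then, in either setting of Section 3.2, (3.6) holds and*

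$$\sup_{t\le T}d\big(\mathrm{Law}\,U(t),\hat\rho_t\big)\le C\,\mathrm{Re}^{24}r+\tfrac12\sqrt{T\mathcal E},$$

*where $d$ is computed in the norm $\|\nabla\cdot\|$.*

The bound on $U$ fixes the unit of time and is not a smallness assumption. Replacing $U(t)$ by $a^{-1}U(t/a)$ replaces $\nu$ by $\nu/a$. In the original units, $\mathrm{Re}$ is therefore of order $1+\sup_t\|U\|_{H^5}/\nu$. The global attractor is bounded in $H^5$ for smooth forcing [21], so the theorem covers every ensemble on it, at every viscosity.

The regression loss is a multiple of the squared $H^4$ error of the pressure. The truncation error enters only through the condition $r\ge CM^{-3}$, and it does not accumulate. The usual Gronwall estimate for the scheme with the exact pressure multiplies that error by an exponential in $T$.

The mechanism is as follows. The pressure can create a small potential velocity, and this velocity transports the vorticity $\omega$ of the data. The resulting control is proportional to $\omega$, so it degenerates where $\omega$ vanishes. However, the only linear term that can increase the enstrophy of a perturbation carries the same factor $\omega$. The next lemma compares the two.

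**Lemma 4.2.** *Let $\|\omega\|_{C^2}\le1$ and $\ell\ge2$. Let $\zeta$ be smooth with mean zero, and let $w$ be the mean-zero, divergence-free field with vorticity $\zeta$. Put $D=\|\nabla\zeta\|$ and $G=\|\Pi_\ell\operatorname{div}(\omega\nabla\zeta)\|$. Then*

$$\Big|\int\omega\,w\cdot\nabla\zeta\Big|\le C\ell^{-1/5}D^2+D^{3/2}G^{1/2}.$$

*Proof.* By homogeneity take $D=1$, so that $\|w\|\le\|\zeta\|\le1$. Fix a smooth even function $\chi$ supported in the unit disc, with $0\le\chi\le1$ and $\chi(0)=1$. Let $J$ be the Fourier multiplier $\chi(k/\ell)$. Set $q=J\zeta$ and $Z=\omega\nabla q-J(\omega\nabla\zeta)$. Then

$$\|q\|\le\|\nabla q\|\le1,\qquad \|\zeta-q\|\le\frac C\ell,\qquad \|q\|_\infty\le C\sqrt{\log\ell},\qquad \|Z\|\le\frac C\ell.$$

The third bound follows from $\sum_{0<|k|\le\ell}|k|^{-2}\le C\log\ell$. The fourth holds because $\omega$ is Lipschitz and the kernel of $J$ has first absolute moment $O(1/\ell)$.

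We regularize the sign of $\omega$ by $\beta=\max\{-1,\min\{1,\ell\omega\}\}$. Since $|\omega|\le1$, we have $\omega\beta\ge\omega^2$. Also $\nabla\beta=\ell\,\mathbf 1_{\{|\omega|<1/\ell\}}\nabla\omega$ almost everywhere. Hence $|\omega\nabla\beta|\le|\nabla\beta|/\ell$ and

$$\|\nabla\beta\|^2=\ell\int\nabla\beta\cdot\nabla\omega=-\ell\int\beta\,\Delta\omega\le C\ell.$$

This estimate requires nothing of the zero set of $\omega$. Integrating by parts,

$$
\begin{aligned}
\|\omega\nabla q\|^2&\le\int\omega\beta|\nabla q|^2=\int\omega\nabla q\cdot\nabla(\beta q)-\int q\,\omega\nabla\beta\cdot\nabla q\\
&=-\int\beta q\,J\operatorname{div}(\omega\nabla\zeta)+\int Z\cdot\nabla(\beta q)-\int q\,\omega\nabla\beta\cdot\nabla q\\
&\le G+\frac C\ell\big(1+\|q\|_\infty\|\nabla\beta\|\big)\le G+C\sqrt{\frac{\log\ell}{\ell}}.
\end{aligned}
$$

Since $\operatorname{div}w=0$,

$$\int\omega\,w\cdot\nabla\zeta=\int\omega\,w\cdot\nabla q-\int(\zeta-q)\,w\cdot\nabla\omega.$$

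Its absolute value is at most $\|\omega\nabla q\|+C/\ell\le G^{1/2}+C\ell^{-1/5}$. ∎

*Proof of Theorem 4.1.* Put $\eta=\nu/8$, $\lambda=2\eta^{-3}$ and $\ell=C\nu^{-5}\le M$. Considering the cases $G\le\eta^2D$ and $G>\eta^2D$ shows that $D^{3/2}G^{1/2}\le\eta D^2+\eta^{-3}G^2$. With the constant in $\ell$ large enough, Lemma 4.2 gives

$$\Big|\int\omega\,w\cdot\nabla\zeta\Big|\le\frac\nu4D^2+\frac\lambda2G^2. \tag{4.1}$$

*The feedback.* Let $u\in\mathcal R_r$, with vorticity $\omega$ and defect $\varrho=\dot u-\mathsf Pf(u)$. The disturbance $b=Bz$ is a gradient field with $|b|\le r$. For a scalar $\zeta$ with modes $0<|k|\le M$, define $w$ as in Lemma 4.2 and set

$$a=\lambda\nabla\Pi_\ell\operatorname{div}(\omega\nabla\zeta),\qquad \tilde u=u+w+a+b.$$

Let $\zeta$ solve the finite-dimensional equation

$$\dot\zeta=\nu\Delta\zeta-\Pi_M\operatorname{div}\big(\zeta\tilde u+\omega(w+a+b)\big)-\operatorname{curl}\varrho,\qquad\zeta(0)=0. \tag{4.2}$$

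Every planar field satisfies $\operatorname{curl}(v\cdot\nabla v)=\operatorname{div}(v\operatorname{curl}v)$. Since $\operatorname{curl}\tilde u=\omega+\zeta$, equation (4.2) says exactly that $\frac d{dt}(u+w+a)-f(\tilde u)$ has zero curl. This field has mean zero, so it equals $B\bar y$ for a unique pressure $\bar y$. Thus $\tilde u$ solves (3.1), and the rule is Borel and non-anticipating.

*The enstrophy estimate.* Multiply (4.2) by $\zeta$ and integrate. The divergence-free field $u+w$ contributes nothing to the transport of $\zeta$, and $\int\omega\,a\cdot\nabla\zeta=-\lambda G^2$. Therefore

$$\frac12\frac d{dt}\|\zeta\|^2=-\nu D^2-\lambda G^2+\int\omega\,w\cdot\nabla\zeta+\int\zeta(a+b)\cdot\nabla\zeta+\int\omega\,b\cdot\nabla\zeta-\int\zeta\operatorname{curl}\varrho.$$

The last two terms together are at most $2rD$. The embedding $H^1\subset L^4$ gives $|\int\zeta\,b\cdot\nabla\zeta|\le CrD^2$. Since $\|a\|_\infty\le C\lambda\ell^2G$,

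$$\Big|\int\zeta\,a\cdot\nabla\zeta\Big|\le\frac\lambda2G^2+C\lambda\ell^4\|\zeta\|^2D^2.$$

Using (4.1) and $\lambda\ell^4=C\nu^{-23}$, we obtain

$$\frac12\frac d{dt}\|\zeta\|^2\le-\Big(\frac{3\nu}4-Cr-C\nu^{-23}\|\zeta\|^2\Big)D^2+2rD.$$

As long as $\|\zeta\|\le5r/\nu$, the condition $r\le c\nu^{13}$ makes the bracket at least $\nu/2$. Since $D\ge\|\zeta\|$, the right side is then negative whenever $\|\zeta\|>4r/\nu$. Hence $\zeta$ exists for all time and $\|\zeta\|\le4r/\nu$.

Now $|w|=\|\zeta\|$. The identity $\operatorname{div}(\omega\nabla\zeta)=\Delta(\omega\zeta)-\operatorname{div}(\zeta\nabla\omega)$ gives $G\le C\ell^2\|\zeta\|$. So $|a|\le\lambda\ell^2G\le C\nu^{-24}r$, and $|\tilde u-u|\le C\,\mathrm{Re}^{24}r$.

Finally, $\dot u$ and $\dot\zeta$ are uniformly bounded, so $\bar y$ is too. This last bound may depend on $M$, but it does not enter Theorem 3.3. This proves (a).

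For (b), the Sobolev embedding gives $\|\operatorname{curl}u\|_{C^2}\le\frac12$. The defect is $\mathsf P\Pi_M\operatorname{div}(u\otimes u-U\otimes U)$. Since $H^2$ is an algebra, its norm is at most $C\|U-u\|_{H^2}\le CM^{-3}$. With the constant in the lower bound on $r$ large enough, this is at most $r/2$, and also $|U-u|\le r$. Thus $u\in\mathcal R_r$.

For $x$ in the cube of step 1, we have $|B\sigma x|^2\le Cc^2r^2\sum_{k\ne0}|k|^{-4}\le r^2$. Theorem 3.3 now applies. ∎

Because defects are allowed, one finite record can be reused for every horizon.

**Corollary 4.3.** *Let $U$ be a single solution satisfying the hypotheses of Theorem 4.1(b). Let $\mu_S$ be its occupation measure on $[0,S]$, where $S$ is a positive integer. Suppose that $U(0),U(1),\dots,U(S)$ are covered by $\mathcal N$ sets of $H^5$-diameter at most $cr$. From this record one can build a stationary ensemble in $\mathcal R_r$ such that Algorithm 1, applied to that ensemble in the stationary setting, gives for all $T$*

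$$d(\mu_S,\hat\rho_T)\le C\,\mathrm{Re}^{24}r+\mathcal N/S+\tfrac12\sqrt{T\mathcal E}.$$

*Proof.* Assign each $U(j)$ to a set that contains it. The $S$ unit segments of the record are then the edges of a walk on $\mathcal N$ vertices. Erasing loops splits the walk into closed walks and one path with fewer than $\mathcal N$ edges. Discard that path.

If segment $j$ is followed by segment $j'$ in a closed walk, replace $u(j+s)$ by

$$u(j+s)+s\big(u(j')-u(j+1)\big),\qquad 0\le s\le1.$$

This changes the defect, and the $C^2$ norm of the vorticity, by at most $Ccr\le r/2$. Each closed walk therefore becomes a periodic path in $\mathcal R_r$. Choose one with probability proportional to its length, and give it a uniform phase. The resulting process is stationary, and its marginal is within $Cr+\mathcal N/S$ of $\mu_S$. Apply Theorems 4.1(a) and 3.3. ∎

Further training pairs for this ensemble require only new noise samples and the tracking rule.

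### 4.2. Generic resolved parts

For a generic resolved part, even one scalar unresolved variable is enough.

**Theorem 4.4.** *Fix $B\ne0$ and a smooth closure $\phi$. For $f$ in a residual subset of $C^\infty(\mathbb R^m,\mathbb R^m)$ with the Whitney topology, the following holds for every compact forward-invariant set $\mathcal M$ of $F=f+B\phi$.*

*(a) There are $\Gamma,r_0>0$ such that the trajectories in $\mathcal M$ are $(r,\Gamma r)$-trackable for all $r\le r_0$. The rule uses only $f$, $B$ and the recorded $(u,y)$.*

*(b) For every stationary ensemble of these trajectories, the hypotheses of Theorem 3.6 hold.*

The dimension count in the proof is the control counterpart of the one used for generic observability [1].

*Proof.* Let $b_0$ be a nonzero column of $B$, and define the Lie brackets $b_{j+1}=DF\,b_j-Db_j\,F$. We first show that, generically, $b_0,\dots,b_{2m-1}$ span $\mathbb R^m$ at every point. This is trivial for $m=1$, so let $m\ge2$.

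By induction, for $j\ge1$,

$$b_j=(-1)^{j-1}D^jF(F,\dots,F,b_0)+\text{a polynomial in the derivatives of }F\text{ of order less than }j.$$

On jets with $F\ne0$, the first term can be given any value by varying $D^jF$. So $(b_1,\dots,b_{2m-1})$ is a submersion there. Modulo $b_0$, these vectors form an $(m-1)\times(2m-1)$ matrix, and rank deficiency has codimension $m+1$.

On jets with $F=0$ we have $b_j=(DF)^jb_0$. Failure to span is a proper algebraic condition on $DF$, so the total codimension is again at least $m+1$. The bad jets thus form a finite union of submanifolds of codimension greater than $m$. By Thom's jet transversality theorem [10], the jets of a residual set of fields $F$ avoid them. Translation by $B\phi$ gives a residual set of $f$. In particular, hypothesis (i) of Theorem 3.6 holds with $\phi_0=\phi$.

Next, let $\dot\eta=-DF(u)^T\eta$ along a trajectory. Then $\frac d{dt}(\eta\cdot b_j)=-\eta\cdot b_{j+1}$. If $B^T\eta$ vanishes on an interval, then $\eta$ is orthogonal to all the $b_j$, so $\eta=0$. Hence the pair $(DF(u(t)),B)$ is controllable on every unit interval. The same holds for $(A(t),B)$ with $A(t)=Df(u(t))$, since the two pairs differ by a feedback.

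Let $\Psi(t,s)$ be the propagator of $A$. The Gramian

$$\mathcal W_j=\int_j^{j+1}\Psi(j+1,t)BB^T\Psi(j+1,t)^Tdt$$

is positive definite and depends continuously on $u(j)\in\mathcal M$. Its inverse is therefore uniformly bounded. Put $e=\tilde u-u-Bz$, and for $t\in[j,j+1)$ set

$$\bar y(t)=y(t)-B^T\Psi(j+1,t)^T\,\mathcal W_j^{-1}\,\Psi(j+1,j)\,e(j).$$

Then $\dot e=Ae+B(\bar y-y)+O(r+|e|^2)$. Without the remainder, the solution would vanish at time $j+1$. For small $|e(j)|+r$, Gronwall's inequality gives

$$\sup_{[j,j+1]}|e|\le C(|e(j)|+r),\qquad |e(j+1)|\le C(r+|e(j)|^2).$$

Since $e(0)=0$, induction gives $|e(j)|\le2Cr$ for all $j$ when $r$ is small. This proves (a).

The control is bounded and uniformly Lipschitz on the intervals $[j,j+1)$. This gives hypothesis (ii) and proves (b). ∎

**Remark 4.5.** Some condition on the resolved part is needed for simulations of the form (2.2). Take $\dot u_1=y$ and $\dot u_2=u_1^2+u_2^2$, with data $u\equiv0$. Start a noisy simulation at the origin. Then $\hat u_1$ is not identically zero on any interval, so $\hat u_2$ becomes positive. The simulation blows up almost surely, whatever the closure.

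## 5. Conclusion

We have shown that the resolved model can remove the exponential growth of distribution shift whenever it can track the data through the closure. A least squares fit on the tracked paths then controls the law of a slightly noisy simulation for a time inversely proportional to the excess risk. Tracking is possible for linear, fully actuated and generic resolved parts, and for periodic two-dimensional flow with a learned pressure.

Several questions remain open. The analysis is in continuous time and assumes exactly observed states. The exponents in Theorem 4.1 are far too large to guide the choice of parameters, and the theorem does not cover walls or three dimensions. For the Navier–Stokes example, the excess risk can be made arbitrarily small by a smooth closure, but we have not proved a rate in the number of training pairs.

## References

1. D. Aeyels, Generic observability of differentiable systems, *SIAM J. Control Optim.* 19 (1981).
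2. M. S. Albergo, N. M. Boffi and E. Vanden-Eijnden, Stochastic interpolants: a unifying framework for flows and diffusions, arXiv:2303.08797.
3. A. Azouani, E. Olson and E. S. Titi, Continuous data assimilation using general interpolant observables, *J. Nonlinear Sci.* 24 (2014).
4. V. Barbu, S. S. Rodrigues and A. Shirikyan, Internal exponential stabilization to a nonstationary solution for 3D Navier–Stokes equations, *SIAM J. Control Optim.* 49 (2011).
5. A. Blanchet, J. Dolbeault and B. Perthame, Two-dimensional Keller–Segel model: optimal critical mass and qualitative properties of the solutions, *Electron. J. Differential Equations* (2006), no. 44.
6. A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz and R. Tedrake, Provable guarantees for generative behavior cloning: bridging low-level stability and high-level behavior, arXiv:2307.14619.
7. M. T. Brolly, Stochasticity and probabilistic trajectory scoring are essential for data-driven closures of chaotic systems, arXiv:2603.28671.
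8. S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang, Sampling is as easy as learning the score, *ICLR*, 2023.
9. A. Debussche and M. Romito, Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise, *Probab. Theory Related Fields* 158 (2014).
10. M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.
11. I. Gyöngy, Mimicking the one-dimensional marginal distributions of processes having an Itô differential, *Probab. Theory Related Fields* 71 (1986).
12. F. B. Knight, Brownian local times and taboo processes, *Trans. Amer. Math. Soc.* 143 (1969).
13. S. Kusuoka and D. Stroock, Applications of the Malliavin calculus II, *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 32 (1985).
14. J. A. Langford and R. D. Moser, Optimal LES formulations for isotropic turbulence, *J. Fluid Mech.* 398 (1999).
15. M. Laskey, J. Lee, R. Fox, A. Dragan and K. Goldberg, DART: noise injection for robust imitation learning, *CoRL*, 2017.
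16. J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013).
17. S. Levine and V. Koltun, Guided policy search, *ICML*, 2013.
18. Y. Mei, M. Al-Jarrah, A. Taghvaei and Y. Chen, Flow matching for stochastic linear control systems, arXiv:2412.00617.
19. J. Park, N. T. Yang and N. Chandramoorthy, When are dynamical systems learned from time series data statistically accurate?, arXiv:2411.06311.
20. M. Simchowitz, D. Pfrommer and A. Jadbabaie, The pitfalls of imitation learning when actions are continuous, arXiv:2503.09722.
21. R. Temam, *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed., Springer, 1997.
22. J. Tompson, K. Schlachter, P. Sprechmann and K. Perlin, Accelerating Eulerian fluid simulation with convolutional networks, *ICML*, 2017.
23. D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, *Electron. J. Probab.* 21 (2016).
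24. J. Zhao and Q. Li, Mitigating distribution shift in machine learning-augmented hybrid simulation, arXiv:2401.09259.

## Appendix A. Auxiliary proofs

### A.1. Proof of Proposition 2.1

The flow of $\psi$ on $[0,1]$ is smooth and uniformly bi-Lipschitz, and it has bounded displacement. Changing coordinates by this flow reduces the claim to $\psi=0$.

Take a grid of mesh $\eta$ whose faces are $\rho_0$-null. Choose compact subsets of finitely many open cells that together carry mass at least $1-\varepsilon$. Let $q(t)$ be a smooth curve with $q(0)=0$ and $\dot q$ supported in $(\frac12,1)$. Take $|q(1)|$ so large that translation by $q(1)$ moves all these cells outside the ball of radius $R$.

The graphs of $t\mapsto x+q(t)$ are disjoint for distinct $x$. Each cell therefore contains a point $x_i$ whose graph is $\gamma$-null.

During $[0,\frac12]$, a smooth field of size at most $C\eta$ can move each compact set into the ball of radius $a$ about $x_i$, for arbitrarily small $a$. Indeed, one can use a cutoff of $-C\eta\,(x-x_i)/\sqrt{|x-x_i|^2+a^2}$ inside the cell.

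During $[\frac12,1]$, use $\dot q(t)$ multiplied by a cutoff that equals one on the $a$-tubes around the graphs and vanishes outside the $2a$-tubes. The $L^2(\gamma)$ norm of this second field tends to zero with $a$. Choose $\eta$ small, and then $a$ small. ∎

### A.2. Proof of Proposition 3.7

Here $\tilde u=\xi$, so $\psi=-\tan$ and $\tilde\mu$ has density $\frac2\pi\cos^2x$ on $I=[-\pi/2,\pi/2]$. For $0\le\kappa<1$, let $\hat\phi(x)=-\kappa\tan\kappa x$ on $I$, extended to a Lipschitz function.

Put $c(x)=\cos\kappa x$ and $v(x)=\cos x/c(x)$. Then $0\le v\le1$, the function $v$ vanishes on $\partial I$, and

$$\psi-\hat\phi=v'/v,\qquad (c^2v')'=-(1-\kappa^2)c^2v.$$

It follows that

$$\mathcal E=\frac2\pi\int_Ic^2(v')^2=(1-\kappa^2)\,\frac2\pi\int_I\cos^2x=1-\kappa^2.$$

The generator of the simulation on $I$ is $\frac12c^{-2}\partial_x(c^2\partial_x)$. Its semigroup $P_T$, killed at $\partial I$, is self-adjoint on $L^2(c^2dx)$, and $P_Tv=e^{-T\mathcal E/2}v$. A path that reaches $\partial I$ almost surely leaves $I$ at once. The probability of staying in $I$ is therefore

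$$\frac2\pi\int_Iv^2\,(P_T1)\,c^2\le\frac2\pi\int_Iv\,(P_T1)\,c^2=\frac2\pi e^{-T\mathcal E/2}\int_Iv\,c^2\le\frac4\pi e^{-T\mathcal E/2}.\qquad∎$$
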